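# A Short Proof that HAPLOFREQ Estimates Haplotype Frequencies Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Halperin and Hazan on estimating haplotype frequencies from phased haplotypes with missing data. The theorem states that their algorithm HaploFreq approximates the maximum likelihood within a factor of $e^{\varepsilon}$, in time polynomial in $1/\varepsilon$ and in the size of the 0/1 compatibility matrix. We analyze their algorithm with its original step size, correcting only two misprints, and obtain their iteration bound up to a constant factor.

The original proof combines a series estimate with a lower bound on the probabilities computed during the run. Ours needs neither. It uses one potential function and the inequality $\ln z\le z-1$. We also give an example in which the claimed lower bound fails and the likelihood decreases in one step, so the new proof closes a gap as well.

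## 1 Introduction

A *haplotype* lists the alleles that one chromosome carries at a set of polymorphic sites. Association studies compare haplotype frequencies between populations, and these frequencies must be estimated from samples in which some alleles could not be read. The usual estimate is the distribution of maximum likelihood, often computed by the EM algorithm (e.g. [4]).

Halperin and Hazan [6] proposed a greedy algorithm, HaploFreq, for phased data. Their main theorem ([6, Theorem 2]) says that it finds an $e^\varepsilon$-approximate solution in polynomial time. The algorithm is the Frank-Wolfe method [5], applied to the log-likelihood with a fixed step size. The obstacle to analyzing it is that the probability $q_i$ of an observation may become small, and the derivatives of $\ln q_i$ then become large.

Earlier analyses meet this obstacle in two ways. The first is to prove separately that the $q_i$ stay large, and then to control the error of the linear approximation. This is the plan of [6], but the bound claimed in Lemma 4 there is false in general (see Section 2.3). Odor et al. [8] carry out the same plan for step sizes $2/(t+3)$, bounding $\sum_i 1/q_i$ through a sequence of propositions. The second way is to use the theory of self-concordant functions and make the likelihood monotone, either with an adaptive step [11] or by rejecting bad steps [1]. There are also short analyses of the EM iteration, with a better iteration bound ([3, 7, 10]; see also [2]). They rely on its multiplicative update, which HaploFreq does not have.

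Our proof replaces the log-likelihood $\sum_i\ln q_i$ by the potential

$$\sum_i\Big(\ln q_i-\frac{\sigma}{q_i}\Big),$$

where $\sigma$ is the step size. A two-line calculation bounds its change in one step, and it follows that every iteration raises it by a fixed amount, however small the $q_i$ are. We therefore need no second order estimate, no monotonicity of the likelihood, and no lower bound on the $q_i$ along the run beyond their positivity.

Several ingredients are known. Lemma 1 below is the usual Frank-Wolfe gap bound, and is equivalent to Lemma 1 of [6]. Inequality (3), which compares $\sum_i 1/q_i$ with the largest partial derivative, appears in matrix form in the proof of Proposition 8.7 of [8]. The correction term makes the logarithm grow like the harmonic numbers, whose use as a potential is familiar from Rosenthal [9]. We have not found this potential in earlier analyses of the Frank-Wolfe method.

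## 2 Estimating Frequencies from Phased Haplotypes

We are given $n$ partial haplotypes and $m$ candidate complete haplotypes. Let $A_{ij}=1$ if candidate $j$ agrees with observation $i$ at all of its known positions, and let $A_{ij}=0$ otherwise. We assume that each observation agrees with some candidate, since otherwise all distributions have likelihood zero.

**Definition 1 (Frequency Estimation for Phased Genotypes [6]).**

**Input:** *A matrix $A\in\{0,1\}^{n\times m}$ with nonzero rows $A_1,\dots,A_n$.*

**Goal:** *Maximize $f(p)=\prod_{i=1}^n A_ip$ over all probability vectors $p\in\mathbb{R}^m$.*

We denote the maximum by $OPT$, and call $p$ an *$e^\varepsilon$-approximate solution* if $f(p)\ge e^{-\varepsilon}\,OPT$. For a probability vector $p$ with $f(p)>0$, write

$$q_i=A_ip,\qquad \alpha_j=\sum_{i=1}^n\frac{A_{ij}}{q_i}.$$

The $j$-th unit vector is denoted by $e_j$.

### 2.1 The Approximation Algorithm and Its Analysis

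The algorithm has a fixed precision parameter $\tau$, which determines the step size. The value supplied by [6, Section 2.4] is $\tau=1/m^2$.

> **Procedure HaploFreq($\varepsilon$)**
>
> $p\leftarrow(1/m,\dots,1/m)$, $\quad\sigma\leftarrow\dfrac{\tau^2\varepsilon}{2n}$
>
> **while** $\max_j\alpha_j\ge n+\varepsilon$ **do**
>
> $\qquad$ choose any $j$ that maximizes $\alpha_j$
>
> $\qquad p\leftarrow(1-\sigma)p+\sigma e_j$
>
> **return** $p$

This is the procedure of [6] with its subroutine FindDelta written out. Section 2.2 gives the correspondence and the two misprints.

**Theorem 1 (Main).** *Let $A\in\{0,1\}^{n\times m}$ have no zero row, let $\varepsilon>0$, and let $0<\tau\le 1/m$. Then* HaploFreq*($\varepsilon$) returns an $e^\varepsilon$-approximate solution after at most*

$$\frac{4n^2(1+\ln m)}{\tau^2\varepsilon^2}$$

*iterations, each taking $O(nm)$ arithmetic operations. In particular, for $\tau=1/m^2$ the running time is polynomial in $n$, $m$ and $1/\varepsilon$.*

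We first check that the stopping rule is correct, and then bound the change of the potential in one step. Both arguments use only

$$1-\frac1z\ \le\ \ln z\ \le\ z-1\qquad(z>0),\tag{1}$$

where the left inequality is the right one applied to $1/z$.

**Lemma 1.** *If $f(p)>0$ and $\max_j\alpha_j<n+\varepsilon$, then $p$ is an $e^\varepsilon$-approximate solution.*

**Proof:** Let $o$ be an optimal probability vector. By (1),

$$\ln\frac{f(o)}{f(p)}=\sum_i\ln\frac{A_io}{q_i}\le\sum_i\Big(\frac{A_io}{q_i}-1\Big)=\sum_jo_j\alpha_j-n<\varepsilon.\qquad\square$$

Define

$$\varphi(x)=\ln x-\frac{\sigma}{x},\qquad \Phi(p)=\sum_{i=1}^n\varphi(q_i).$$

**Lemma 2.** *Let $0<\sigma<1$ and $\lambda=\sigma/(1-\sigma)$. If $f(p)>0$ and $p'=(1-\sigma)p+\sigma e_j$, then*

$$\Phi(p')-\Phi(p)\ \ge\ \lambda\Big(\alpha_j-n-\sigma\sum_i\frac1{q_i}\Big).$$

**Proof:** The step first shrinks $q_i$ to $y=(1-\sigma)q_i$, and then adds $\sigma$ to it if $A_{ij}=1$. By (1), these two operations change $\varphi$ by

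$$\begin{aligned}
\varphi(y)-\varphi(q_i)&=\ln(1-\sigma)-\frac{\lambda\sigma}{q_i}\ \ge\ -\lambda-\frac{\lambda\sigma}{q_i},\\[4pt]
\varphi(y+\sigma)-\varphi(y)&=\Big(\ln\frac{y+\sigma}{y}-\frac{\sigma}{y+\sigma}\Big)+\frac{\sigma}{y}\ \ge\ \frac{\sigma}{y}=\frac{\lambda}{q_i}.
\end{aligned}$$

Sum the first line over all rows, and the second over the rows with $A_{ij}=1$. $\square$

**Proof of Theorem 1:** By Lemma 1 it suffices to count the iterations, and we may assume that there is at least one. Initially every $q_i\ge1/m$, so every $\alpha_j\le nm$. Since the loop is entered, $n+\varepsilon\le nm$, and hence

$$\sigma m(n+\varepsilon)\ \le\ \sigma nm^2=\frac{\tau^2m^2\varepsilon}{2}\ \le\ \frac\varepsilon2.\tag{2}$$

In particular $\sigma m<1$. Thus $p$ remains a probability vector, and all the $q_i$ remain in $(0,1]$.

Consider any iteration, and let $j$ be the chosen column. Every row of $A$ contains a 1, so

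$$\sum_i\frac1{q_i}\ \le\ \sum_k\alpha_k\ \le\ m\alpha_j.\tag{3}$$

Using Lemma 2 with (3), then $\alpha_j\ge n+\varepsilon$, and then (2), we get

$$\Phi(p')-\Phi(p)\ \ge\ \lambda\big((1-\sigma m)\alpha_j-n\big)\ \ge\ \lambda\big(\varepsilon-\sigma m(n+\varepsilon)\big)\ \ge\ \frac{\sigma\varepsilon}{2}.$$

The potential is initially at least $-n(\ln m+\sigma m)\ge-n(1+\ln m)$, and it is always negative. The number of iterations is therefore at most $2n(1+\ln m)/(\sigma\varepsilon)$, which is the stated bound. Each iteration computes $q$ and $\alpha$ by two matrix-vector products, in $O(nm)$ operations. $\square$

This completes the proof. The next two subsections relate it to the presentation in [6].

### 2.2 Implementing HaploFreq

In [6], FindDelta returns $\delta=e_j-p$ for an index $j$ of largest $\alpha_j$, and the update is $p\leftarrow p+\sigma\delta$. The loop tests the quantity

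$$\sum_i\frac{A_i\delta}{q_i}=\alpha_j-n.$$

This is the procedure above, once two misprints are corrected.

1. The printed formula for $\alpha$ mixes row and column indices. We use the vector satisfying $\alpha^T\delta=\sum_iA_i\delta/q_i$, as the proof of Claim 2 of [6] requires.
2. The printed loop threshold is $\ln\varepsilon$, while Definition 3 and Lemmas 1 and 2 of [6] use $\varepsilon$. We use $\varepsilon$. Since $\sum_jp_j\alpha_j=n$, the tested quantity is never negative, so the printed loop would never stop for $\varepsilon\le1$.

The text of [6] also mentions rounding, which its pseudocode does not perform. No rounding is needed. Suppose that $\varepsilon$ and $\tau$ are rational, and let $v$ be the denominator of $\sigma$. After $t$ iterations the entries of $p$ and $q$ have the common denominator $mv^t$, and each $\alpha_j$ is a sum of at most $n$ reciprocals of such numbers. All numbers thus have $O(n\log(2mv^t))$ bits, and for $\tau=1/m^2$ exact arithmetic takes polynomial time in the bit model too.

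### 2.3 A Note on the Precision Parameter

The analysis of [6] assumes that $q_i\ge\tau$ throughout the run, and deduces that each step increases $f$. Its Lemma 4 asserts the assumption for $\tau=1/m^2$. Both the assumption and its consequence can fail, which is why we follow $\Phi$ rather than $\ln f$.

**Claim 1.** *Let $m=3$, $\tau=1/m^2$ and $\varepsilon=1$. Let $A$ have $n-3$ rows equal to $e_1$, two rows equal to $e_2$, and one row equal to $e_3$. For all sufficiently large $n$,* HaploFreq *reaches a point with $\min_iq_i<1/m^2$, and its next step decreases $f$.*

**Proof:** As long as only column 1 has been chosen, $p=(1-2y,y,y)$, where $y$ starts at $1/3$ and is multiplied by $1-\sigma$ in each step. At such a point

$$\alpha_1=\frac{n-3}{1-2y},\qquad\alpha_2=\frac2y,\qquad\alpha_3=\frac1y.$$

Here $\alpha_1$ increases with $y$, $\alpha_2$ decreases with $y$, and both equal $n+1$ at $y^*=2/(n+1)$. So the algorithm cannot stop at such a point, and it first chooses column 2 at some $y\in[(1-\sigma)y^*,\,y^*]$. For $n\ge18$ this gives $\min_iq_i=y<1/9$.

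Write $\sigma=s/n$, where $s=1/162$. The step towards $e_2$ changes $\ln f$ by

$$(n-2)\ln(1-\sigma)+2\ln\Big(1-\sigma+\frac\sigma y\Big).$$

As $n\to\infty$ this tends to $-s+2\ln(1+s/2)$, which is negative. $\square$

Finally, the conclusion of Theorem 1 also holds for $\tau>1/m$ on any run that does satisfy the assumption $q_i\ge\tau$ of [6]. In that case $\tau\le1$, and entering the loop forces $n+\varepsilon\le n/\tau$, so $\sigma<\tau/2$. In place of (2) and (3) we use

$$\sigma\sum_i\frac1{q_i}\le\frac{\sigma n}{\tau}=\frac{\tau\varepsilon}{2}\le\frac\varepsilon2.$$

Lemma 2 again gives a gain of at least $\sigma\varepsilon/2$ per iteration. The initial potential is at least $-n(\ln m+\sigma/\tau)\ge-n(1+\ln m)$, so the same iteration bound follows.
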